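# Bounds on the Largest Singular Value of a Matrix from a Single Sweep of Its Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a non-zero complex $I$ by $J$ matrix, with $J\ge2$. Let $L$ be the square of its largest singular value, and $\Lambda$ the same quantity for the matrix with entries $|A_{ij}|$, so that $\Lambda=L$ when $A$ is non-negative. We construct weights $w_{ij}>0$, deterministically, in one sweep of the rows and with $O(J)$ stored numbers, such that

$$d=\max_j\sum_{i=1}^I\frac{|A_{ij}|}{w_{ij}}\sum_{t=1}^J|A_{it}|w_{it}$$

satisfies

$$L\le d\le\frac14\Big(\ln J+3\sqrt{\ln J}+6\Big)\Lambda .$$

The weights $|A_{ij}|^{1-a}$ give bounds of Byrne, which can be as large as $\sqrt J\,\Lambda/4$ for all $a$ at once. The leading term $\frac14\ln J$ is best possible among rules that majorize each row by a diagonal matrix without looking at later rows.

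From these weights we also obtain, in one deterministic sweep and in exact arithmetic, a number between $L$ and $L+\epsilon\Lambda$, using $O(\epsilon^{-2}J\log^2J\log^3(IJ))$ stored numbers. For $J^{-1/2}\le\epsilon\le1/400$ and $I=J^2$, any deterministic one-sweep procedure with this guarantee needs $\Omega(\epsilon^{-2}J)$ bits. The bounds provide step sizes for simultaneous and block-iterative methods for solving $Ax=b$.

## 1 Introduction and Notation

Iterative methods for a large system $Ax=b$, with $I$ equations and $J$ unknowns, usually need an upper bound for the largest eigenvalue $L$ of $A^\dagger A$. For example, if $U\ge L$, then Landweber's iteration [11],

$$x^k=x^{k-1}+U^{-1}A^\dagger(b-Ax^{k-1}),$$

converges, but its steps are needlessly short when $U/L$ is large. In tomography $A$ is non-negative and often too large to store, so its rows are generated one at a time. The natural unit of cost is then the *sweep*, in which each row is read once.

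For $a$ in $[0,2]$, and with $0^0=0$, put $c_{aj}=\sum_i|A_{ij}|^a$ and $r_{ai}=\sum_j|A_{ij}|^{2-a}$. Building on work of van der Sluis and van der Vorst [17], Byrne ([7], Theorem 2.1) proved that

$$L\le\max_i\sum_{j=1}^Jc_{aj}|A_{ij}|^{2-a}\qquad\text{and}\qquad L\le\max_j\sum_{i=1}^Ir_{ai}|A_{ij}|^a.\tag{1.1}$$

The second bound takes one sweep and $O(J)$ storage. The first is the same family of bounds applied to $A^\dagger$. The case $a=1$, which sharpens an inequality of Schur [16], also appears in Nikiforov [12]. Other bounds involving the sparsity pattern are given by Kolotilina [10].

Let $P$ be the matrix with entries $P_{ij}=|A_{ij}|$, and $\mathbf 1$ the vector of ones. Nikiforov proved, more generally, that

$$L\le\max_i\left(\frac{((PP^T)^{r+p}\mathbf 1)_i}{((PP^T)^r\mathbf 1)_i}\right)^{1/p}\tag{1.2}$$

for integers $r\ge0$ and $p\ge1$, with zero denominators omitted. This requires $r+p$ multiplications by $PP^T$.

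A bound that depends only on $P$ is at least $\Lambda=\rho(P^TP)$, so we measure such bounds against $\Lambda$. By this measure both (1.1) and (1.2) can be poor. Proposition 3.1 shows that (1.1) can lose a factor $\sqrt J/4$, and that (1.2), with $r+p\le k$, can lose a factor $J^{1/(2k)}/4$.

Accurate estimates are available under other conditions. If the matrix is stored and may be used repeatedly, $\Lambda$ can be computed to high precision; see Pirazzini and Spielman [14] and the references there. Random sampling of entries, as in Braverman et al. [6], gives estimates that hold with high probability. Our concern is with inequalities that, like (1.1), always hold and cost one sweep.

In this paper we reduce the worst-case loss from order $\sqrt J$ to

$$C_J=\frac14\Big(\ln J+3\sqrt{\ln J}+6\Big),\tag{1.3}$$

still with one sweep and $O(J)$ storage (Theorem 2.1). With about a million columns, $C_J<8$, while (1.1) can lose a factor of $250$. Theorem 3.1 shows that no bound accumulated row by row, in the sense defined in Section 3, can guarantee a factor below $\frac14(\ln J+3)$. In Section 4 we pass this barrier by keeping a sparse correction to the bound. This gives the factor $1+\epsilon$ in one sweep, with storage nearly linear in $J$. Section 5 treats the iterative algorithms.

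Several ideas used here come from other settings. Our recursion has the form of Oja's rule [13], with an implicit, varying step and a shift. The first estimate in the proof of Theorem 2.1 is related to the growth estimates for Oja's rule of Price and Xun [15], who approximate the leading eigenvector, from a random start, under a spectral gap assumption. Weights that grow with accumulated load are familiar from on-line load balancing [2], as are lower bounds obtained from nested sets [3]. Section 4 uses the sparsification theorem of Batson, Spielman and Srivastava [4], the standard merge-and-reduce technique [5, 8], and bipartite graphs of the kind used for sketching lower bounds by Andoni et al. [1].

Throughout, $A\ne0$ and $J\ge2$. We write $A_i$ and $P_i$ for the $i$th rows of $A$ and $P$, $\nu_i$ for their common Euclidean length, and $r_i=\sum_jP_{ij}$. The spectral radius is $\rho$, the identity matrix is $\mathrm{Id}$, and $X\preceq Y$ means that $Y-X$ is positive semi-definite. We always have $L\le\Lambda$, with equality when $A$ is non-negative. When storage is counted in numbers, computation is assumed to be exact.

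## 2 An Adaptive Upper Bound for $L$

Given positive weights $w_{ij}$, let

$$\delta_{ij}=\frac{P_{ij}}{w_{ij}}\sum_{t=1}^JP_{it}w_{it},\qquad d_j=\sum_{i=1}^I\delta_{ij}.\tag{2.1}$$

Let $d$ be the largest of the $d_j$, and $D$ the diagonal matrix with entries $d_j$. Weights at zero entries of $A$ play no role. The choice $w_{ij}=P_{ij}^{1-a}$ makes $d$ the second bound in (1.1). We shall instead let the weights of a row depend on the rows before it.

Put

$$z=\sqrt{\ln J},\qquad\gamma=\frac2{z+2},\qquad\theta=\frac1{2(z+1)\sqrt J}.$$

Zero rows are skipped, so assume in this section that there are none. Start with $u^0=0$ in $\mathbb R^J$. For $i=1,\dots,I$, let $y_i$ be the positive solution of

$$\|u^{i-1}+yP_i\|^\gamma=\nu_i^2+\frac{2\langle P_i,u^{i-1}\rangle+2\theta r_i\|u^{i-1}+yP_i\|}{y},\tag{2.2}$$

and set

$$u^i=u^{i-1}+y_iP_i,\qquad R_i=\|u^i\|,\qquad w_{ij}=u_j^{i-1}+u_j^i+2\theta R_i.\tag{2.3}$$

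Equation (2.2) has exactly one positive solution. Since $u^{i-1}$ and $P_i$ are non-negative, the left side increases strictly to infinity with $y$, and the right side is non-increasing. For small $y$ the left side is the smaller: if $u^{i-1}\ne0$ the right side tends to infinity as $y\to0$, and if $u^{i-1}=0$ the left side tends to zero.

Our main result is the following.

**Theorem 2.1** *Let $d$ and $D$ be formed from the weights (2.3), and let*

$$\ell=\frac{\|u^I\|^2}{\sum_{i=1}^Iy_i^2}.$$

*Then $A^\dagger A\preceq D$, and*

$$\ell\le\Lambda\le d\le C_J\,\ell.$$

*In particular, $L\le d\le C_J\Lambda$. If $A$ is non-negative, then $L\le d\le C_JL$.*

We begin with a lemma. Its inequality is the weighted Cauchy inequality behind Schur's test, which is also used to construct separable majorants in tomography [9]. We record the remainder for use in Section 4.

**Lemma 2.1** *Write $A_{ij}=\omega_{ij}P_{ij}$, with $|\omega_{ij}|=1$. For any positive weights, any $i$ and any $x\in\mathbb C^J$,*

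$$\sum_{j=1}^J\delta_{ij}|x_j|^2-|A_ix|^2=\sum_{j<t}P_{ij}P_{it}w_{ij}w_{it}\Big|\frac{\omega_{ij}x_j}{w_{ij}}-\frac{\omega_{it}x_t}{w_{it}}\Big|^2.\tag{2.4}$$

*Consequently, $A^\dagger A\preceq D$.*

**Proof:** Take $m_j=P_{ij}w_{ij}$ and $\xi_j=\omega_{ij}x_j/w_{ij}$ in Lagrange's identity

$$\Big(\sum_jm_j\Big)\Big(\sum_jm_j|\xi_j|^2\Big)-\Big|\sum_jm_j\xi_j\Big|^2=\sum_{j<t}m_jm_t|\xi_j-\xi_t|^2.$$

This is (2.4). Summing over $i$ gives the last assertion. ∎

**Proof of Theorem 2.1:** The weights depend only on $P$, so Lemma 2.1 gives both $A^\dagger A\preceq D$ and $\Lambda\le d$. Since $u^I=P^T(y_1,\dots,y_I)^T$, we have $\ell\le\Lambda$.

It remains to show that $d\le C_J\ell$. Let $R_0=0$ and $R=R_I$, and note that the $R_i$ increase. We compare both $\ell$ and $d$ with $R^\gamma$. Equation (2.2) says that

$$\sum_{j=1}^JP_{ij}w_{ij}=y_iR_i^\gamma.\tag{2.5}$$

*The estimate for $\ell$.* Multiply (2.5) by $y_i$ and use $y_iP_{ij}=u_j^i-u_j^{i-1}$, to get

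$$y_i^2R_i^\gamma=R_i^2-R_{i-1}^2+2\theta R_iy_ir_i.$$

Since $0<\gamma<1$, it follows that

$$y_i^2\le\int_{R_{i-1}}^{R_i}2t^{1-\gamma}\,dt+2\theta R^{1-\gamma}y_ir_i.$$

Also $\sum_iy_ir_i=\sum_ju_j^I\le\sqrt J\,R$. Therefore

$$\sum_{i=1}^Iy_i^2\le\Big(\frac2{2-\gamma}+2\theta\sqrt J\Big)R^{2-\gamma}=\frac{z+3}{z+1}\,R^{2-\gamma},$$

that is,

$$R^\gamma\le\frac{z+3}{z+1}\,\ell.\tag{2.6}$$

*The estimate for $d$.* Fix $j$. The value of a convex function at the midpoint of an interval is at most its mean over the interval. Hence, by (2.5),

$$\delta_{ij}=\frac{R_i^\gamma\,(u_j^i-u_j^{i-1})}{u_j^{i-1}+u_j^i+2\theta R_i}\le\frac12\int_{u_j^{i-1}}^{u_j^i}\frac{R_i^\gamma}{s+\theta R_i}\,ds.$$

These intervals of integration have disjoint interiors and lie in $[0,R]$. Thus

$$d_j\le\frac12\int_0^Rg(s)\,ds,\qquad\text{where}\quad g(s)=\max_{0\le t\le R}\frac{t^\gamma}{s+\theta t}\quad(s>0).$$

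Let $s_0=\theta R(1-\gamma)/\gamma=\theta Rz/2$, which is less than $R$. The derivative of $t^\gamma/(s+\theta t)$ with respect to $t$ has the sign of $\gamma s-(1-\gamma)\theta t$. So the maximum is attained at $t=Rs/s_0$ when $s\le s_0$, and at $t=R$ otherwise:

$$g(s)=\begin{cases}(1-\gamma)R^\gamma s_0^{-\gamma}s^{\gamma-1},&0<s\le s_0,\\[2pt] R^\gamma/(s+\theta R),&s\ge s_0.\end{cases}$$

Since $s_0+\theta R=\theta R/\gamma$, integration gives

$$\int_0^Rg(s)\,ds=R^\gamma\Big(\frac{1-\gamma}\gamma+\ln\frac{\gamma(1+\theta)}\theta\Big).$$

Here $(1-\gamma)/\gamma=z/2$, and

$$\frac{\gamma(1+\theta)}\theta=\frac{2+4(z+1)\sqrt J}{z+2}\le4\sqrt J.$$

Therefore

$$d\le\frac14\,(z^2+z+\ln16)\,R^\gamma.\tag{2.7}$$

Combining (2.6) and (2.7), we obtain

$$d\le\frac14\Big(z^2+3z+\frac{z+3}{z+1}\ln16\Big)\ell.$$

Finally, $z\ge\sqrt{\ln2}>0.83$, so the last term in the parentheses is less than $2.1\ln16<6$. ∎

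Apart from the current row, the computation keeps the vector $u^i$, the partial sums of the $d_j$, and the two scalars $R_i$ and $y_1^2+\dots+y_i^2$. Each row costs a fixed number of operations per non-zero entry, together with the solution of (2.2). That equation involves only scalars, because

$$\|u^{i-1}+yP_i\|^2=R_{i-1}^2+2y\langle P_i,u^{i-1}\rangle+y^2\nu_i^2.$$

No prior estimate of $\Lambda$ is needed, and the order of the rows is arbitrary.

An approximate solution of (2.2) is enough. The inequality $A^\dagger A\preceq D$ holds for any positive $y_i$. If at each $y_i$ the left side of (2.2) is between $1$ and $1+\eta$ times the right side, then (2.7) is unchanged and (2.6) acquires a factor $1+\eta$.

On a particular matrix one of the bounds (1.1) may be smaller than $d$. For any fixed $a$, the second of them can be accumulated in the same sweep. The minimum of the two numbers is then never worse than that bound, and is at most $C_J\Lambda$.

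The next corollary corresponds to Corollary 2.8 of [7]. It adds a guarantee on the size of the scaling.

**Corollary 2.1** *Let $\alpha_i>0$, and compute the $d_j$ of Theorem 2.1 for the matrix with entries $\sqrt{\alpha_i}A_{ij}$. Let $G_{ij}=\sqrt{\alpha_i}A_{ij}\sqrt{\beta_j}$, with $\beta_j>0$. If $\beta_jd_j\le1$ for all $j$, then $\rho(G^\dagger G)\le1$. Conversely, if $A$ is non-negative, all the $\beta_j$ equal $\beta$, and $\rho(G^\dagger G)\le1$, then $\beta d_j\le C_J$ for all $j$.*

**Proof:** The theorem gives $G^\dagger G\preceq\mathrm{diag}(\beta_jd_j)$. Under the hypotheses of the converse it gives $\beta d\le C_J\,\rho(G^\dagger G)$. ∎

## 3 Limits on Bounds of This Type

We first measure the loss in the earlier bounds.

**Proposition 3.1** *For all integers $k\ge1$ and $q\ge2$ there is a square matrix of zeros and ones, with $J\le q^{2k}$ and $L\le4q$, for which both bounds in (1.1), for every $a$, and all bounds (1.2) with $r+p\le k$, are at least $q^2$. Each of them is therefore at least $\frac14J^{1/(2k)}L$.*

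**Proof:** Take two complete rooted trees of depth $2k$, in which every vertex other than a leaf has $q-1$ children, and join their roots by an edge. The resulting tree is bipartite, with one root in each class, and each class has

$$J=\sum_{h=0}^{2k}(q-1)^h\le q^{2k}$$

vertices. Index the rows of $A$ by one class and the columns by the other, and let $A_{ij}=1$ exactly when $i$ and $j$ are adjacent.

Direct all the edges toward one fixed vertex. The adjacency matrix of the tree is then $Q+Q^T$, where $Q$ has at most one $1$ in each row and at most $q$ in each column. Thus $Q^TQ$ is diagonal, with entries at most $q$, and $\sqrt L=\|Q+Q^T\|_2\le2\sqrt q$.

Every vertex within distance $2k-1$ of a root has degree $q$. For a matrix of zeros and ones, $c_{aj}$ and $r_{ai}$ are the degrees, so each sum in (1.1) equals $q^2$ at the appropriate root. For $h\le k$ there are $q^{2h}$ walks of length $2h$ from a root, so the expression in (1.2) also equals $q^2$ there. ∎

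For $a=1$ the second bound in (1.1) is $\|P^TP\mathbf 1\|_\infty\le\sqrt J\,\Lambda$. Its worst-case loss is therefore exactly of order $\sqrt J$.

By a *row-by-row rule* we mean any deterministic assignment of numbers $\delta_{ij}\ge0$, depending only on $I$, $J$ and the first $i$ rows, such that

$$|A_ix|^2\le\sum_{j=1}^J\delta_{ij}|x_j|^2\quad\text{for all }x.\tag{3.1}$$

The rule yields the bound $L\le\max_j\sum_i\delta_{ij}$. We place no limit on its storage or computing time. The second bound in (1.1) and the bound of Theorem 2.1 both come from such rules.

**Theorem 3.1** *For every row-by-row rule and every $J\ge2$, there is a non-negative $J$ by $J$ matrix with $L=1$ for which*

$$\max_j\sum_i\delta_{ij}\ge\sum_{k=1}^J\big(\sqrt k-\sqrt{k-1}\big)^2\ge\frac14(\ln J+3).$$

**Proof:** Let $v_k=\sqrt k-\sqrt{k-1}$ for $1\le k\le J$, let $v_{J+1}=0$, and put $f_k=\sqrt k\,(v_k-v_{k+1})>0$. Call the sum of the $\delta_{ij}$ assigned so far the *load* of column $j$.

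Begin with $S_J=\{1,\dots,J\}$. For $k=J,J-1,\dots,1$, present the row equal to $\sqrt{f_k/k}$ on $S_k$ and zero elsewhere. Then remove from $S_k$ a column of least load, to obtain $S_{k-1}$.

Apply (3.1) to the indicator vector of $S_k$. It shows that the row for $S_k$ raises the mean load on $S_k$ by at least $f_k$. For $k\ge2$, removing a column of least load does not lower the mean. So the column in $S_1$ ends with load at least

$$\sum_{k=1}^Jf_k=\sum_{k=1}^Jv_k^2\ge1+\sum_{k=2}^J\frac1{4k}\ge\frac14(\ln J+3),$$

where the equality is summation by parts.

To find $L$, renumber the columns so that $S_k=\{1,\dots,k\}$, and let $v=(v_1,\dots,v_J)^T$. Since $v_1+\dots+v_k=\sqrt k$, we have

$$(A^TAv)_j=\sum_{k=j}^J\frac{f_k}{\sqrt k}=v_j.$$

A positive eigenvector of a non-negative matrix belongs to its spectral radius. Hence $L=1$. ∎

**Corollary 3.1** *The smallest worst-case ratio of bound to $L$ attainable by row-by-row rules, on non-negative matrices with $J$ columns, is $(\frac14+o(1))\ln J$.*

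## 4 Sharper Bounds with More Storage

A row-by-row rule discards the remainder in (2.4). We now keep an approximation to it. Two facts make this possible. Each term of the remainder involves only two coordinates, however many non-zero entries the row has. Also, by Theorem 2.1, the whole remainder has norm at most $C_J\Lambda$, so relative accuracy $\epsilon/C_J$ suffices.

### 4.1 A Sparse Majorant of $A^\dagger A$

**Theorem 4.1** *Given $I$, $J$ and $0<\epsilon<1$, one deterministic sweep produces a Hermitian matrix $H$, in sparse form, and a number $U$, such that*

$$A^\dagger A\preceq H\preceq A^\dagger A+\epsilon\Lambda\,\mathrm{Id}\qquad\text{and}\qquad L\le U\le L+\epsilon\Lambda.$$

*The procedure stores $O(\epsilon^{-2}J\log^2J\log^3(IJ))$ numbers, including working storage. Beyond the computation in Theorem 2.1, it uses a number of operations polynomial in $I$, $J$ and $1/\epsilon$. If $A$ is non-negative, then $L\le U\le(1+\epsilon)L$.*

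We use Theorem 3.1 of [4], which states the following. If $\kappa>1$ is an integer and the vectors $v_k\in\mathbb R^n$ satisfy $\sum_kv_kv_k^T=\mathrm{Id}$, then a deterministic polynomial-time algorithm finds $s_k\ge0$, at most $\kappa n$ of them non-zero, with

$$\mathrm{Id}\preceq\sum_ks_kv_kv_k^T\preceq\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2\mathrm{Id}.$$

Identify $\mathbb C^J$ with $\mathbb R^{2J}$. Call a real quadratic form *elementary* if it equals $(\mathrm{Re}\,v^\dagger x)^2$ for some $v\in\mathbb C^J$ with at most two non-zero entries. Such a form is stored in $O(1)$ numbers.

**Lemma 4.1** *Let $0<\eta<1$ and $m=2J\lceil16/\eta^2\rceil$. A list of at most $3m$ elementary forms, with sum $F$, can be replaced by a list of at most $m$ elementary forms, with sum $F'$, such that $(1-\eta)F\le F'\le F$. This can be done deterministically, with $O(m)$ storage and polynomially many operations.*

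**Proof:** Write $F=\sum_kv_kv_k^T$, with $v_k\in\mathbb R^{2J}$, and let $F^+$ be the pseudo-inverse. Apply the cited theorem, on the range of $F$, to the vectors $(F^+)^{1/2}v_k$, with $\kappa=\lceil16/\eta^2\rceil$. Multiply the resulting $s_k$ by $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$, which is at least $1-\eta$. This gives $F'$.

For the storage, we must avoid forming dense matrices. The algorithm of [4], Section 3.2, adds one weighted term at a time. Let $X$ be its current sum, in the original coordinates. Let $Z$ stand for $tF-X$ when $t$ is an upper barrier, and for $X-tF$ when $t$ is a lower barrier. Each such $Z$ is positive semi-definite, with the same range as $F$. The algorithm's choices are determined by the numbers

$$v_k^TZ^+v_k,\qquad(Z^+v_k)^TF(Z^+v_k),\qquad\sum_kv_k^TZ^+v_k,$$

at the current and shifted barriers, and by the rank of $F$, which is $\sum_kv_k^TF^+v_k$. Products with $F$ and $Z$ can be computed directly from the list. Each $Z^+v_k$ or $F^+v_k$ is therefore obtained in at most $2J$ conjugate gradient steps, with $O(J)$ further storage. ∎

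**Proof of Theorem 4.1:** Let $h=\lceil\log_2(IJ^2)\rceil$ and $\eta=\epsilon/(3hC_J)$, and take $m$ from Lemma 4.1. Compute the weights (2.3) and the matrix $D$ as the rows arrive. On separating real and imaginary parts in (2.4), we see that

$$K(x)=x^\dagger(D-A^\dagger A)x$$

is a sum of at most $IJ^2$ elementary forms. Those belonging to row $i$ can be generated one at a time while that row is available. By Theorem 2.1,

$$0\le K(x)\le C_J\Lambda\|x\|^2.\tag{4.1}$$

Keep lists numbered $0,\dots,h$, and put each new form in list $0$. Whenever list $k$ has at least $2m$ members, compress them by Lemma 4.1, move the result to list $k+1$, and empty list $k$. No list ever has more than $3m$ members. Each compression at least halves the number of forms, so at most $IJ^2/2^k$ forms ever enter list $k$. In particular, list $h$ is never compressed. The total storage is $O(hm)=O(\epsilon^{-2}JC_J^2h^3)$, as claimed.

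Let $K_k$ be the sum of all forms that ever enter list $k$. Compression does not increase a sum, so $K_k\le K_{k-1}\le\dots\le K_0=K$. The total lost in compressions of list $k$ lies between $0$ and $\eta K_k$. If $\widetilde K$ is the sum of the forms remaining at the end, then (4.1) gives

$$0\le K(x)-\widetilde K(x)\le h\eta K(x)\le\frac\epsilon3\Lambda\|x\|^2.\tag{4.2}$$

Write $\widetilde K(x)=\sum_v(\mathrm{Re}\,v^\dagger x)^2$, and define

$$H=D-\frac12\sum_vvv^\dagger.$$

Average (4.2) at the two points $x$ and $\sqrt{-1}\,x$. This leaves $K(x)$ and $\|x\|^2$ unchanged, and replaces $\widetilde K(x)$ by $\frac12\sum_v|v^\dagger x|^2$. Hence

$$0\preceq H-A^\dagger A\preceq\frac\epsilon3\Lambda\,\mathrm{Id}.$$

Finally, let $p=\lceil\ln J/\ln(1+\epsilon/3)\rceil$ and $U=(\mathrm{trace}\,H^p)^{1/p}$. The trace is found by applying $H$ repeatedly to each coordinate vector in turn, with $O(J)$ further storage and no access to $A$. Since $H$ is positive semi-definite and $L\le\Lambda$,

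$$L\le\rho(H)\le U\le J^{1/p}\rho(H)\le\Big(1+\frac\epsilon3\Big)\Big(L+\frac\epsilon3\Lambda\Big)\le L+\epsilon\Lambda.$$

∎

The compressions make this procedure much more expensive in arithmetic than that of Theorem 2.1. Its purpose is to show what one sweep can determine with nearly linear storage.

### 4.2 The Storage That Is Necessary

In the next theorem a procedure may know $I$, $J$ and the current row index, and may compute without limit. It carries only $S$ bits from one row to the next.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $J^{-1/2}\le\epsilon\le1/400$ and $I=J^2$. Suppose that a deterministic one-sweep procedure returns $U\in[L,(1+\epsilon)L]$ for every $I$ by $J$ matrix of zeros and ones with at most two ones in each row. Then $S\ge cJ/\epsilon^2$.*

**Proof:** Let $q=\lfloor(400\epsilon)^{-2}\rfloor$, so that $1\le q\le J/6$. Let $\Gamma$ consist of $g=\lfloor J/(2q)\rfloor$ disjoint copies of the complete bipartite graph with $q$ vertices on each side. It has $n=2gq\le J$ vertices and $E=gq^2\ge Jq/4$ edges. Its vertices index the columns we use, and the other columns are zero.

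By Hoeffding's inequality, at most $2^Ee^{-E/8}$ edge sets differ from a given one in fewer than $E/4$ edges. A greedy choice therefore gives a family of at least $e^{E/8}$ spanning subgraphs of $\Gamma$, any two of which differ in at least $E/4$ edges.

Let $e_j$ denote the $j$th coordinate vector. To encode a member $G$ of the family, present four rows for each edge $\{j,t\}$ of $\Gamma$. They are $e_j+e_t$, $e_j+e_t$, $0$, $0$ if the edge is in $G$, and $e_j,e_j,e_t,e_t$ if it is not. On the columns used, these $4E$ rows contribute

$$M_G=2q\,\mathrm{Id}+2W_G$$

to $A^TA$, where $W_G$ is the adjacency matrix of $G$. We show that different members $G$ and $G'$ must leave different memory states.

Let $B$ be the block of $W_{G'}-W_G$ with rows on one side of $\Gamma$ and columns on the other. Suppose that row $j$ of $B$ has $k_j$ non-zero entries, so that $k_j\le q$ and $\sum_jk_j\ge E/4$. For a vector $\xi$ of independent random signs, $(B\xi)_j$ has second moment $k_j$ and fourth moment at most $3k_j^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{k_j/3}\ge k_j/\sqrt{3q}$. Hence there are sign vectors $\zeta$ and $\xi$ with

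$$\zeta^TB\xi\ge\frac E{4\sqrt{3q}}.$$

Every sign vector is the difference of two vectors with entries in $\{1,2\}$. Expanding, we find two such vectors $x'$ and $x''$ with $4|x'^TBx''|\ge E/(4\sqrt{3q})$. Let $x=(x',x'')$. Then $x^T(M_{G'}-M_G)x=4x'^TBx''$ and $\|x\|^2\le8gq$. After interchanging $G$ and $G'$ if necessary, we have

$$\frac{x^T(M_{G'}-M_G)x}{\|x\|^2}\ge\frac{\sqrt q}{32\sqrt3}>6q\epsilon.\tag{4.3}$$

Each number $t_j=6q-(M_Gx)_j/x_j$ is an integer between $0$ and $4q$. Continue both encodings with $t_j$ copies of $e_j$, for each $j$. There are now at most $4E+4qn\le6Jq\le J^2$ rows, and we complete both matrices with zero rows.

For the matrix built from $G$, the positive vector $x$ is an eigenvector of $M_G+\mathrm{diag}(t_j)$ with eigenvalue $6q$, so $L=6q$. For the matrix built from $G'$, (4.3) gives $L>6q(1+\epsilon)$. No output is correct for both, so the states after $4E$ rows were different. Thus $2^S\ge e^{E/8}$, and $S\ge Jq/32$. Since $q\ge\frac12(400\epsilon)^{-2}$, the theorem follows. ∎

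Theorems 4.1 and 4.2 have the same dependence on $J$ and $\epsilon$, apart from logarithms. Note, however, that the first counts numbers and the second counts bits. We have not analyzed rounding errors.

For real matrices of arbitrary sign, error $\epsilon L$ in place of $\epsilon\Lambda$ requires at least $J(J+1)/2$ bits in this model, when $\epsilon<1/4$ and $I=2J$. Indeed, the symmetric matrices with $0\preceq M\preceq\mathrm{Id}$ form a ball of radius $1/2$ in the spectral norm. By comparing volumes, it contains at least $2^{J(J+1)/2}$ points at mutual distance at least $1/4$. Given two of them, name them so that $M'-M$ has an eigenvalue at least $1/4$. Present the rows of $M^{1/2}$ or of $M'^{1/2}$, followed by those of $(\mathrm{Id}-M)^{1/2}$. Then $L=1$ in the first case and $L\ge5/4$ in the second, so the states after $J$ rows must differ.

## 5 Simultaneous and Block-Iterative Algorithms

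The convergence arguments in this section are standard. What Theorem 2.1 contributes is a lower bound on the step sizes.

### 5.1 A Simultaneous Algorithm

Suppose that $A$ has no zero column, so that every $d_j$ is positive. Let $\|x\|_D^2=\sum_jd_j|x_j|^2$, and let $\mu$ be the smallest positive eigenvalue of $A^\dagger A$.

**Corollary 5.1** *With the $d_j$ of Theorem 2.1, the iteration*

$$x_j^k=x_j^{k-1}+\frac1{d_j}\sum_{i=1}^I\overline{A_{ij}}\,\big(b_i-(Ax^{k-1})_i\big)$$

*converges to the least-squares solution $x^*$ of $Ax=b$ that is nearest to $x^0$ in the norm $\|\cdot\|_D$, and*

$$\|x^k-x^*\|_D\le\Big(1-\frac\mu{C_J\Lambda}\Big)^k\|x^0-x^*\|_D.$$

**Proof:** Let $G=AD^{-1/2}$ and $e^k=D^{1/2}(x^k-x^*)$. Then $e^k=(\mathrm{Id}-G^\dagger G)e^{k-1}$, and the choice of $x^*$ makes $e^0$ orthogonal to the null space of $G$. Theorem 2.1 gives $G^\dagger G\preceq\mathrm{Id}$. Also $GG^\dagger\succeq d^{-1}AA^\dagger$, and these two matrices have the same range. So the positive eigenvalues of $G^\dagger G$ lie in $[\mu/d,1]$. Now use $d\le C_J\Lambda$. ∎

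For non-negative $A$, the resulting estimate $C_J(L/\mu)\ln(1/\tau)$ of the number of iterations needed to reach relative error $\tau$ is $C_J$ times the usual estimate for Landweber's method with the exact step $1/L$.

### 5.2 A Block-Iterative Algorithm

Partition the row indices into blocks $B_1,\dots,B_N$. Let $A^{(n)}$ and $b^{(n)}$ be the corresponding parts of $A$ and $b$, and assume that each $A^{(n)}$ is non-zero. Let $L_n=\|A^{(n)}\|_2^2$, and let $d^{(n)}$ be the bound of Theorem 2.1 for $A^{(n)}$. All the $d^{(n)}$ are found in one sweep, taking the blocks in turn.

**Corollary 5.2** *If $Ax=b$ is consistent, then the iteration*

$$x^k=x^{k-1}+\frac1{d^{(n)}}(A^{(n)})^\dagger\big(b^{(n)}-A^{(n)}x^{k-1}\big),$$

*with $n$ running cyclically through the blocks, converges to the solution nearest to $x^0$. If $A$ is non-negative, each step size $1/d^{(n)}$ is at least $1/(C_JL_n)$.*

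**Proof:** By Theorem 3.1 of [7], the cyclic iteration with unit steps converges to the solution nearest to $x^0$ whenever the system is consistent and every block has spectral norm at most one. Apply this after dividing $A^{(n)}$ and $b^{(n)}$ by $\sqrt{d^{(n)}}$. Both the norm condition and the last assertion follow from our Theorem 2.1. ∎
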